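# Optimal Slicing Policies Exist by Dominated Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal sliced mutual information maximizes the average information between one-dimensional projections of two random vectors over a constrained set of distributions of directions. The main theorem of Fayad and Ibrahim (2023) asserts that the maximum is attained for data with a bounded density and a finite moment. The difficulty is to show that the information in a slice varies continuously with its directions. Existing arguments estimate three differential entropies separately. We give a short proof with no entropy estimates. A classical formula writes mutual information as an integral of $L^1$ norms. Slicing cannot increase these norms and changes them continuously, so dominated convergence applies. The proof requires only that the two vectors have densities and finite mutual information. An example shows that the finiteness condition cannot be dropped.

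## 1 Introduction

Sliced mutual information (Goldfeld and Greenewald, 2021) summarizes the dependence between random vectors $X$ and $Y$ by averaging the mutual information (MI) of the scalars $\theta^\top X$ and $\varphi^\top Y$ over uniformly drawn directions. Fayad and Ibrahim (2023) instead optimize the law of the directions, which they call a *slicing policy*, under a constraint that keeps the directions spread out. Their Theorem 1 states that an optimal policy exists. They rely on it when treating the properties, the variational representation and the estimation of the resulting measure $\mathcal{SI}^*$.

Compactness alone does not prove this theorem. MI is lower semicontinuous under weak convergence, whereas a maximization problem calls for upper semicontinuity. Earlier work addresses this by splitting MI into differential entropies and controlling each one, either with tail estimates and truncation (Fayad and Ibrahim, 2023) or with Fisher information and a transport inequality (Goldfeld et al., 2022).

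**Our contribution.** We observe that the information in the unsliced pair already supplies an integrable majorant for all slices at once. This leads to the following results.

- **An elementary existence proof (Section 3.2 and Appendix A.1).** We prove continuity in the directions from one calculus identity, the $L^1$ continuity of rotations, and dominated convergence. No continuity or semicontinuity theorem for entropy or divergence is imported.
- **Weaker hypotheses (Section 3.2).** The density bound and the moment are used only to check that $\mathcal I(X;Y)<\infty$. The same proof covers higher-dimensional slices and max-sliced MI.
- **The scope of the theorem (Section 3.3).** We make explicit two conditions that the original statement leaves implicit, and we show that it is false without either one.

## 2 Background

**Notation.** Throughout, $X\in\mathbb R^{d_x}$ and $Y\in\mathbb R^{d_y}$ are random vectors and $d=d_x+d_y$. A pair of directions is a point $u=(\theta,\varphi)$ of $\Omega=\mathbb S^{d_x-1}\times\mathbb S^{d_y-1}$. Densities are taken with respect to Lebesgue measure, $\|\cdot\|_1$ is the $L^1$ norm, $a_+=\max(a,0)$, and logarithms are natural.

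For a compact metric space $K$, we write $\mathcal P(K)$ for its Borel probability measures with the weak topology. We use two textbook facts (Billingsley, 1999): $\mathcal P(K)$ is compact and metrizable, and $\sigma_n\to\sigma$ implies $\sigma_n\otimes\sigma_n\to\sigma\otimes\sigma$.

**Information theory.** The relative entropy $\mathrm{KL}(P\|Q)$ equals $\int\log(dP/dQ)\,dP$ if $P\ll Q$, and $+\infty$ otherwise. It is nonnegative, and we use the same symbol for densities. MI is $\mathcal I(X;Y)=\mathrm{KL}(P_{X,Y}\|P_X\otimes P_Y)$. We denote the information in the slice $u=(\theta,\varphi)$ by
$$F(u)=\mathcal I(\theta^\top X;\varphi^\top Y).$$

## 3 Definition and Existence of Optimal Policies

We first recall the optimization problem and illustrate its difficulty. We then state the existence theorem and examine its hypotheses.

### 3.1 Definition of the Problem

**Motivating example.** A density bound and a moment bound may seem to give continuity of $F$ directly. There are two obstacles.

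First, these bounds do not make MI weakly continuous. The densities $1+\cos(2\pi n(s-t))$ on $[0,1]^2$ have uniform marginals and the same positive MI for every $n\ge1$. Yet they converge weakly to the uniform law, whose MI is zero.

Second, a projection need not inherit a density bound. The uniform law on $\{0<x_1<1,\ 0<x_2<\log(1/x_1)\}$ has a bounded density and all moments, but its first coordinate has the unbounded density $\log(1/x_1)$.

We will therefore work with $L^1$ bounds, which do survive projection.

**Definition 1** (Fayad and Ibrahim, 2023). *For $\omega\in[0,\pi/2]$, let*
$$\Sigma_{m,\omega}=\Big\{\mu\in\mathcal P(\mathbb S^{m-1}):\iint\arccos|v^\top v'|\,d\mu(v)\,d\mu(v')\ge\omega\Big\}.$$
*Given $\omega_X,\omega_Y\in[0,\pi/2]$, a policy $\sigma\in\mathcal P(\Omega)$ is feasible if its two marginals lie in $\Sigma_{d_x,\omega_X}$ and $\Sigma_{d_y,\omega_Y}$, respectively. With $\Sigma$ denoting the set of feasible policies,*
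$$\mathcal{SI}^*(X;Y)=\sup_{\sigma\in\Sigma}\int_\Omega F\,d\sigma. \tag{1}$$

### 3.2 The Existence Theorem

**Theorem 1** (Existence of an optimal policy). *Suppose that*

*(a) $(X,Y)$ has a bounded density and $\mathbb E\|X\|^\kappa+\mathbb E\|Y\|^\kappa<\infty$ for some $\kappa>0$,*

*or, more generally, that*

*(b) $X$ and $Y$ have densities and $\mathcal I(X;Y)<\infty$.*

*Then $F$ is finite and continuous on $\Omega$, and the supremum in (1) is attained for all $\omega_X,\omega_Y\in[0,\pi/2]$ such that $\Sigma\ne\emptyset$. The functional $\int F\,d\sigma$ also attains its maximum over the couplings of any two prescribed marginals.*

*Proof.* The complete argument is in Appendix A.1. □

Case (a) with $\kappa>1$ is Theorem 1 of Fayad and Ibrahim (2023). The proof rests on a single formula. Let $p$ be the joint density, let $q$ be the product of its marginals, and let $R_u$ be the linear map that sends a density to the density of its slice. Then
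$$F(u)=\int_0^\infty\Big(\|R_u(p-tq)\|_1-|1-t|\Big)\frac{dt}{2t}. \tag{2}$$
The integrand is nonnegative and continuous in $u$. Erasing $R_u$ can only increase it, and doing so turns the integral into $\mathcal I(X;Y)$.

The dimension of the slices plays no part in this argument. Let $\mathcal V_{k,m}$ be the Stiefel manifold of $m\times k$ matrices with orthonormal columns.

**Corollary 1** (Higher-dimensional slices). *Assume (b), and let $1\le k\le\min(d_x,d_y)$. Then $(U,V)\mapsto\mathcal I(U^\top X;V^\top Y)$ is continuous on $\mathcal V_{k,d_x}\times\mathcal V_{k,d_y}$. Its supremum, which is the max-sliced MI of Tsur et al. (2023), is attained. The analogue of (1) with the constraint kernel $\arccos|\operatorname{tr}(A^\top B)/k|$ (Fayad and Ibrahim, 2023, Appendix E) has a maximizer whenever it is feasible.*

*Proof.* See Appendix A.2. □

### 3.3 On the Hypotheses

**Remark 1** (Feasibility). The original statement omits the condition $\Sigma\neq\emptyset$, which is necessary and is not automatic. For independent $v,v'\sim\mu$, we have $\mathbb E(v^\top v')^2=\|\mathbb E\,vv^\top\|_{\mathrm F}^2>0$, because $\mathbb E\,vv^\top$ has trace one. Hence $\Sigma_{m,\pi/2}$ is empty. On the other hand, the uniform law on an orthonormal basis belongs to $\Sigma_{m,\omega}$ for all $\omega\le(1-1/m)\pi/2$. For $m\geq2$, this range includes the value $\pi/4$ used in the original experiments.

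**Remark 2** (The joint density). Fayad and Ibrahim make the standing assumption that their random variables have bounded densities, and their proof applies it to a joint density as well. We read it accordingly in (a). If the assumption is imposed only on $X$ and $Y$ separately, the theorem is false.

**Proposition 1** (Marginal assumptions do not suffice). *There exist $X\in\mathbb R^2$ and $Y\in\mathbb R$ with a joint density, bounded marginal densities and all moments finite, such that $F<1$ everywhere and $\sup_\Omega F=1$. Consequently, for $\omega_X=\omega_Y=0$ we have $\mathcal{SI}^*(X;Y)=1$, and no policy attains this value.*

*Proof.* See Appendix A.3. □

The same example shows that the condition $\mathcal I(X;Y)<\infty$ cannot be deleted from (b).

## 4 Related Work

The existence theorem, and the plan of combining compactness with continuity, are due to Fayad and Ibrahim (2023). Their continuity lemma splits MI into three differential entropies. It bounds them using a tail estimate of Godavarti and Hero (2004), treats the upper limit by truncation, and states the lower limit without an argument. It takes the boundedness and convergence of the projected densities as given. Its literal conclusion, weak continuity of MI, fails by the first example in Section 3.1. They also outline a second route, through a robust version of relative entropy, under an additional assumption. Rigorous continuity bounds for the entropies of bounded densities with a finite moment are available (Ghourchian et al., 2017), but the second example in Section 3.1 shows that slices can leave this class. Our proof needs no entropy decomposition, tail estimate or truncation, and it obtains both limits at once.

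For sliced MI specifically, Goldfeld et al. (2022) prove that the information in a slice is Lipschitz in the directions, assuming finite second moments and finite Fisher information. Their proof derives Wasserstein continuity of entropy from the HWI inequality. Tsur et al. (2023) cite this result to obtain a maximizer for max-sliced MI. That route is quantitative, but it does not cover (a). For instance, a uniform law on a bounded region has infinite Fisher information.

The closest general principle we know is due to Shirokov (2023, Proposition 5). For two quantum states with finite relative entropy, the relative entropy of their images is continuous under strong convergence of the channel. It is deduced there from a semicontinuity theorem proved by finite-rank approximation. Our continuity statement is a classical counterpart with a direct proof.

The integral formula in our Lemma 1 is known. It is a form of the representation of divergences by binary testing problems (Österreicher and Vajda, 1993; Liese and Vajda, 2006; Sason and Verdú, 2016, Proposition 3), and deriving the data processing inequality from it is also standard. Its quantum version (Frenkel, 2023) was used for continuity bounds by Berta et al. (2024), and Hiai et al. (2026) study semicontinuity and martingale convergence for divergences defined by such integrals. The $L^1$ continuity of rotations is likewise standard. Our contribution is to combine these tools for the slicing problem, which to our knowledge has not been done before.

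## 5 Concluding Remarks

Once MI is written as an integral of $L^1$ norms, optimal slicing policies exist by dominated convergence and compactness. The argument also shows what the original regularity assumptions are needed for: they provide densities and make $\mathcal I(X;Y)$ finite.

**Limitations.** The proof gives no rate of continuity and does not identify the optimal policy. We treat only the existence theorem of Fayad and Ibrahim (2023) and make no claim about their other results, including the estimation bound.

## A Proofs

### A.1 Proof of Theorem 1

*Proof.* We first check that (a) implies (b). Suppose the joint density satisfies $p\le M$. Take the product probability density $\rho(x,y)=\rho_X(x)\rho_Y(y)=c\,e^{-\|x\|^\kappa-\|y\|^\kappa}$. By the chain rule,
$$\mathcal I(X;Y)+\mathrm{KL}(p_X\|\rho_X)+\mathrm{KL}(p_Y\|\rho_Y)=\mathrm{KL}(p\|\rho)\le\log\frac Mc+\mathbb E\|X\|^\kappa+\mathbb E\|Y\|^\kappa.$$
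The terms on the left are nonnegative, so $\mathcal I(X;Y)<\infty$. From now on we assume only (b). We need two elementary facts.

**Lemma 1.** *Let $p,q$ be probability densities with $p=0$ almost everywhere on $\{q=0\}$. Then*
$$\mathrm{KL}(p\|q)=\int_0^\infty\Big(\|p-tq\|_1-|1-t|\Big)\frac{dt}{2t},$$
*and the integrand is nonnegative.*

*Proof.* For $r\ge0$, direct integration gives
$$r\log r-r+1=\int_0^1(t-r)_+\frac{dt}t+\int_1^\infty(r-t)_+\frac{dt}t.$$
Put $r=p/q$, integrate against $q$, and apply Tonelli's theorem:
$$\mathrm{KL}(p\|q)=\int_0^1\|(tq-p)_+\|_1\frac{dt}t+\int_1^\infty\|(p-tq)_+\|_1\frac{dt}t.$$
Now use $2\|f_+\|_1=\|f\|_1+\int f$, with $f=tq-p$ for $t<1$ and $f=p-tq$ for $t>1$. In both cases $\int f=-|1-t|$. □

For $u=(\theta,\varphi)\in\Omega$, the vectors $(\theta,0)$ and $(0,\varphi)$ are orthonormal in $\mathbb R^d$. Let $Q$ be an orthogonal matrix with these as its first two columns. For $f\in L^1(\mathbb R^d)$, define
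$$R_uf(s)=\int_{\mathbb R^{d-2}}f\big(Q(s,w)\big)\,dw,\qquad s\in\mathbb R^2,$$
with no integration if $d=2$. This is the density of the image of the signed measure $f\,dx\,dy$ under $(x,y)\mapsto(\theta^\top x,\varphi^\top y)$, so it does not depend on the choice of $Q$.

**Lemma 2.** *For every $f\in L^1(\mathbb R^d)$, the function $u\mapsto\|R_uf\|_1$ is continuous and at most $\|f\|_1$.*

*Proof.* Integrating out $w$ does not increase the $L^1$ norm, so $\|R_uf\|_1\le\|f\circ Q\|_1=\|f\|_1$.

Let $u_n=(\theta_n,\varphi_n)\to u$. We can choose the corresponding matrices so that $Q_n\to Q$: for large $n$, replace the first two columns of $Q$ by $(\theta_n,0)$ and $(0,\varphi_n)$, and apply Gram–Schmidt. Then
$$\|R_{u_n}f-R_uf\|_1\le\|f\circ Q_n-f\circ Q\|_1\longrightarrow0.$$
For continuous $f$ with compact support, the limit holds by uniform continuity. It extends to all $f\in L^1$ because such functions are dense and orthogonal changes of variables preserve $\|\cdot\|_1$. □

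**Continuity.** Let $q(x,y)=p_X(x)p_Y(y)$. Since $\mathcal I(X;Y)<\infty$, we have $P_{X,Y}\ll P_X\otimes P_Y$. Thus $(X,Y)$ has a density $p$ that vanishes almost everywhere on $\{q=0\}$.

The pair $(\theta^\top X,\varphi^\top Y)$ has density $R_up$, and the product of its marginals has density $R_uq$. Absolute continuity passes to image measures, so Lemma 1 applies to these two densities. By linearity of $R_u$, it gives
$$F(u)=\int_0^\infty\Big(\|R_u(p-tq)\|_1-|1-t|\Big)\frac{dt}{2t}.$$
By Lemma 2, this nonnegative integrand is continuous in $u$ for each $t$, and it is at most
$$\frac{\|p-tq\|_1-|1-t|}{2t}.$$
This majorant does not depend on $u$, and by Lemma 1 its integral is $\mathcal I(X;Y)<\infty$. By dominated convergence, $F$ is finite and continuous.

**Attainment.** The constraint on the first marginal of $\sigma$ reads
$$\iint\arccos|\theta^\top\theta'|\,d\sigma(\theta,\varphi)\,d\sigma(\theta',\varphi')\ge\omega_X.$$
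The left side is the integral of a continuous function against $\sigma\otimes\sigma$, so it is continuous in $\sigma$. The same holds for the second constraint. Hence $\Sigma$ is closed in the compact space $\mathcal P(\Omega)$. The couplings of two prescribed marginals also form a closed set, which contains the product measure. The functional $\sigma\mapsto\int F\,d\sigma$ is continuous, so it attains its maximum on every nonempty closed subset of $\mathcal P(\Omega)$. ∎

### A.2 Proof of Corollary 1

*Proof.* For $u=(U,V)$, let the first $2k$ columns of $Q$ be those of $\begin{pmatrix}U&0\\0&V\end{pmatrix}$. Define $R_u$ as before, with $s\in\mathbb R^{2k}$ and $w\in\mathbb R^{d-2k}$. Lemma 2 and the continuity argument apply with $2k$ columns in place of two. Stiefel manifolds are compact and the new constraint kernel is continuous, so both maxima are attained as in Appendix A.1. ∎

### A.3 Proof of Proposition 1

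*Proof.* We arrange that, when $Y\in[k,k+1)$, the dependence is visible only from a narrow range of directions, and that these ranges are disjoint. Write $\hat g(\xi)=\int g(x)e^{-2\pi i\xi^\top x}dx$.

**Step 1: Ingredients.** Take a smooth function $\psi$ on $\mathbb R^2$ with unit $L^2$ norm, supported in $\{\|\xi\|<1/2\}$. Then $g=|\hat\psi|^2$ is a Schwartz probability density, and $\hat g(\xi)=0$ for $\|\xi\|\ge1$.

Choose pairwise disjoint open sectors of the upper half-plane with vertex $0$, indexed by $k\ge1$. Inside the $k$-th sector, choose an open unit disc $D_k$, and call its center $\xi_k$. Then $\|\xi_k\|\ge1$, and each line through $0$ meets at most one of the discs.

For each $k$, choose a nonnegative trigonometric polynomial $T_k(v)=\sum_jc_{kj}e^{2\pi ijv}$ with
$$c_{k0}=1,\qquad\int_0^1T_k\log T_k=2^k-1.$$
To see that one exists, recall that the Fejér kernels $K_N$ are nonnegative, have mean one, and tend to zero almost everywhere. They are therefore not uniformly integrable, so $\int_0^1K_N\log K_N$ is unbounded. For a suitable $N$, the intermediate value theorem gives $T_k=1-\lambda+\lambda K_N$ with $\lambda\in[0,1]$.

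**Step 2: The joint law.** For $y\in[k,k+1)$, let $g_y(x)=g(x)\,T_k(\xi_k^\top x-y)$. Then
$$\hat g_y(\xi)=\sum_jc_{kj}\,e^{-2\pi ijy}\,\hat g(\xi-j\xi_k). \tag{3}$$
At $\xi=0$ only the term $j=0$ survives, so $g_y$ is a probability density.

Let $Y$ have density $2^{-k}$ on $[k,k+1)$ for each $k\ge1$, and let $X$ have conditional density $g_y$ given $Y=y$. Since $\int_k^{k+1}g_y\,dy=g$, the density of $X$ is $g$. Both marginal densities are bounded and have all moments.

**Step 3: The information in a slice.** Conditioning on $Y$ gives
$$F(\theta,\pm1)=\sum_{k\ge1}a_k(\theta),\qquad a_k(\theta)=2^{-k}\int_k^{k+1}\mathrm{KL}\big(P_{\theta^\top X\mid Y=y}\,\big\|\,P_{\theta^\top X}\big)\,dy.$$
By the data processing inequality and Fubini's theorem,
$$a_k(\theta)\le2^{-k}\int_k^{k+1}\mathrm{KL}(g_y\|g)\,dy=2^{-k}\int_0^1T_k\log T_k=1-2^{-k}.$$
Equality holds at $\theta=\xi_k/\|\xi_k\|$, because the likelihood ratio $T_k(\xi_k^\top x-y)$ is then a function of $\theta^\top x$.

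If the line $\mathbb R\theta$ misses $D_k$, then every point $j\xi_k$ with $j\ne0$ is at distance at least $1$ from it. By (3), $\hat g_y=\hat g$ on this line for all $y\in[k,k+1)$. For these $y$, the conditional and unconditional laws of $\theta^\top X$ agree, so $a_k(\theta)=0$.

Thus, for each $\theta$, at most one of the terms $a_k(\theta)$ is nonzero. It follows that $F<1$ everywhere, while $F(\xi_k/\|\xi_k\|,1)=1-2^{-k}\to1$. When $\omega_X=\omega_Y=0$, all policies are feasible, including point masses. Hence $\mathcal{SI}^*(X;Y)=1$, whereas $\int F\,d\sigma<1$ for every $\sigma$. ∎
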